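# Optimal proximal methods for non-convex composite optimization under a constraint-stable Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The constrained proximal Polyak–Łojasiewicz (CP-PL) inequality of Wang, Wang and Yuan depends on the feasible set, and a constraint that leaves the solution unchanged can destroy it. We ask which problems keep the inequality under all such constraints, and how hard they are to solve. We show that it suffices to test single linear constraints, and that the property is equivalent to a PL inequality along rays from the minimizer. With condition number $\kappa$, reducing the optimality gap by a factor $\epsilon$ takes
$$\Theta\Big(\sqrt{\kappa\,\log(1/\epsilon)\,\log(\kappa/\epsilon)}\Big)$$
gradient and proximal evaluations. The upper bound is attained by a randomized momentum method that uses no function values. The lower bound holds for all linear-span methods and all deterministic first-order methods. In particular, halving the gap costs $\Theta(\sqrt{\kappa\log\kappa})$, strictly more than under strong convexity. Earlier results give order $\kappa^{3/4}$ for this class, up to logarithms, in the smooth unconstrained case.

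**KEYWORDS** Non-convex composite optimization; Polyak–Łojasiewicz inequality; acceleration; Moreau envelope; complexity bound

**MATHEMATICS SUBJECT CLASSIFICATION** 90C26; 90C60; 65K10

## 1. Introduction

This paper concerns the composite problem
$$\min_{x\in\mathcal X}\ P(x)=F(x)+h(x),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h$ is convex, and $F$ has an $L$-Lipschitz gradient but need not be convex.

Linear convergence without convexity is commonly derived from the Polyak–Łojasiewicz (PL) inequality. Karimi, Nutini and Schmidt [10] gave it a proximal form. Wang, Wang and Yuan [17] included the feasible set and called the result the CP-PL inequality. If it holds with constant $\mu$ and $\kappa=L/\mu$, their stochastic proximal quasi-Newton method needs $O(\kappa\log(1/\epsilon))$ proximal subproblems, for suitable batch sizes and well-conditioned metrics. Linear dependence on $\kappa$ is unavoidable under the PL inequality alone, both for deterministic methods [18] and for finite sums [2,14].

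Acceleration therefore requires more structure. Quasar-convexity is sufficient, through subspace or line searches [7,9] or randomized momentum [16]. Martínez-Rubio [11] handled quasar-convex problems with constraints by passing to the Moreau envelope. Closest to our work, Hermant [8] considers smooth unconstrained PL functions whose gradient makes an angle of cosine at least $a$ with $x-x^*$. The rate obtained there is $a(\mu_0/L_0)^{1/4}\sqrt{\mu/L}$, where $\mu_0$ and $L_0$ are the lower and upper quadratic growth constants. Even for $a=1$, this can be as slow as $\kappa^{-3/4}$.

Our question comes from the role of $\mathcal X$ in the CP-PL inequality. One often adds a *valid* constraint, meaning one that the solution already satisfies, such as a variable bound or a cutting plane. Strong convexity survives this operation, but the CP-PL inequality may not. *Which problems keep the CP-PL inequality under every valid convex constraint, and what is their complexity?*

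**Contributions.** For $0<\epsilon\le1/2$, put
$$\mathcal N(\kappa,\epsilon)=\sqrt{\kappa\,\log(1/\epsilon)\,\log(\kappa/\epsilon)}.$$

(i) We characterize these problems when the minimizer is unique. Up to a factor 7 in the constant, stability under all valid convex constraints is equivalent to stability under single valid linear inequalities, and to a radial PL inequality.

(ii) We give a method that solves them with $O(\mathcal N(\kappa,\epsilon))$ gradient and proximal evaluations, for general $h$ and $\mathcal X$. As a special case, this removes the fourth-root factor from the rate in [8].

(iii) We prove a matching lower bound, including both logarithms.

**Organization.** Section 2 defines and characterizes the stable inequality. Section 3 presents the algorithmic framework, and Section 4 constructs the gradient estimator it needs. Section 5 contains the lower bound and a comparison with earlier rates. Section 6 concludes. Proofs are collected in the appendices.

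**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. We write $\mathbb P$ for probability and $\mathbf 1\{\cdot\}$ for an indicator. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries

The following assumption is in force throughout.

**AS1** (a) $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$;
(b) $h:\mathbb R^d\to\mathbb R$ is convex;
(c) $\mathcal X$ is closed and convex, and (1) has a unique minimizer $x^*$, with value $P^*$.

For a closed convex set $\mathcal C\subseteq\mathcal X$ and $x\in\mathcal C$, let
$$\mathcal D_h^{\mathcal C}(x)=-2L\min_{y\in\mathcal C}\Big\{\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2+h(y)-h(x)\Big\}.\tag{2}$$
This is $\mathcal D_h^{\mathcal C}(x,\nabla F(x),\mathbb I_d,L)$ in the notation of [17]. When $x^*\in\mathcal C$, the CP-PL inequality on $\mathcal C$ reads
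$$\tfrac12\mathcal D_h^{\mathcal C}(x)\ge\mu\,(P(x)-P^*),\qquad\forall x\in\mathcal C.\tag{3}$$

**Definition 2.1:** Problem (1) satisfies the *stable CP-PL inequality* with constant $\mu$ if (3) holds for every closed convex $\mathcal C$ with $x^*\in\mathcal C\subseteq\mathcal X$.

**Theorem 2.1:** *Let AS1 hold and $0<\mu\le L$. Consider the following statements.*

*(a) The stable CP-PL inequality holds with constant $\mu$.*

*(b) Inequality (3) holds on $\mathcal C=\mathcal X\cap H$ for every closed half-space $H$ containing $x^*$.*

*(c) For all $x\in\mathcal X$ and $\zeta\in\partial h(x)$,*
$$\langle\nabla F(x)+\zeta,\,x-x^*\rangle\ge\sqrt{2\mu\,(P(x)-P^*)}\,\|x-x^*\|.\tag{4}$$

*Then (a) implies (b), and (b) implies (c). Conversely, (c) implies (a) with constant $\mu/7$.*

Inequality (4) is the PL inequality with the gradient replaced by its radial component. Its smooth form appears as an intermediate step in the proof of [8, Lemma 4.3].

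Stability is a real restriction. Let $\Theta$ be a smooth diffeomorphism of $\mathbb R^2$ that equals the identity outside a ball. Then $F=\frac12\|\Theta\|^2$ has a Lipschitz gradient and a unique minimizer, and it satisfies the PL inequality. One can choose $\Theta$ so that a sublevel set is not star-shaped about $x^*$. In that case (4) fails for every $\mu>0$.

**AS2** The stable CP-PL inequality holds with a constant $\mu\in(0,L]$. We set $\kappa=L/\mu$.

Our upper bounds use AS2 only through (4). Put $\lambda=4L$ and $\nu=\mu/4$, and define
$$\Pi(u)=\arg\min_{y\in\mathcal X}\Big\{h(y)+\frac\lambda2\|y-u\|^2\Big\},\qquad \phi(z)=\min_{y\in\mathcal X}\Big\{P(y)-P^*+\frac\lambda2\|y-z\|^2\Big\}.$$
The second problem is strongly convex, and we denote its minimizer by $y(z)$. The Moreau envelope $\phi$ is continuously differentiable, with $\nabla\phi(z)=\lambda(z-y(z))$; see, for example, [5].

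**Lemma 2.1:** *Under AS1–AS2, for all $z,z'\in\mathbb R^d$,*
$$\phi(z')\le\phi(z)+\langle\nabla\phi(z),z'-z\rangle+\frac\lambda2\|z'-z\|^2,\tag{5}$$
$$\nu\|z-x^*\|^2\le\phi(z)\le\frac\lambda2\|z-x^*\|^2,\qquad 2\nu\phi(z)\le\|\nabla\phi(z)\|^2\le2\lambda\phi(z),\tag{6}$$
$$\langle\nabla\phi(z),z-x^*\rangle\ge\sqrt{2\nu\phi(z)}\,\|z-x^*\|.\tag{7}$$
*Moreover, $\bar x=\Pi(z-\nabla F(z)/\lambda)$ satisfies $P(\bar x)-P^*\le\frac54\phi(z)$.*

**Definition 2.2:** Given $x^0\in\mathcal X$, a point $\bar x\in\mathcal X$ is an *$\epsilon$-solution* if $P(\bar x)-P^*\le\epsilon\,(P(x^0)-P^*)$.

Since $\mathcal D_h^{\mathcal X}(\bar x)\le2L(P(\bar x)-P^*)$, this also controls the stationarity measure of [17]. We count evaluations of $\nabla F$ and of $\Pi$. Each evaluation of $\Pi$ is one constrained proximal subproblem with the identity metric.

## 3. A framework for accelerated methods under the stable CP-PL inequality

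The method works on $\phi$ through random gradient estimates.

**AS3** At any point $z$ we can draw a vector $g$ such that, conditionally on $z$ and the past,
$$\mathbb E[g]=\nabla\phi(z),\qquad \|g-\nabla\phi(z)\|\le\tfrac14\|\nabla\phi(z)\|\quad\text{almost surely}.$$

Section 4 shows that AS3 can always be met at constant expected cost. We fix
$$\eta=\frac1{500L},\qquad\rho=10^{-7}.$$
These constants are chosen to keep the proofs short and are not intended for practical use.

**Algorithm 3.1** RM$(x,\alpha,S,K)$ (randomized momentum)

**Input:** a point $x$, a stepsize $\alpha\ge2\eta$, a budget $S>0$ and a maximal length $K$.

1. Set $x_0=x$, $m_0=0$, $A_0=0$ and $\beta=\alpha-\eta$. Draw $\tau$ uniformly from $\{1,\dots,K\}$.
2. For $k=1,\dots,\tau$:
   - Draw an independent exponential variable $\xi_k$ of mean 1, and set
   $$\bar m_k=e^{-\eta\xi_k/(2\beta)}m_{k-1},\qquad z_k=x_{k-1}+\beta(m_{k-1}-\bar m_k).$$
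   - Draw an estimate $g_k$ at $z_k$, and set
   $$x_k=z_k-\eta g_k,\qquad m_k=\bar m_k-g_k,\qquad A_k=A_{k-1}+\|g_k\|^2-\langle g_k,\bar m_k\rangle.$$
   - If $A_k>S^2$, return $x_k$ with label *descent*.
   - If $\|g_1+\dots+g_k\|>S/\rho$, return $x_k$ with label *far*.
3. Return $x_\tau$ with label *quiet*.

Exponential extrapolation times come from the continuized method of Even et al. [6], applied to non-convex problems in [16]. Tuning a stepsize by comparing displacement with accumulated gradient norms is an idea used by Carmon and Hinder [4]. Here the two stopping tests let us track the scale of the optimality gap and the distance to $x^*$ separately.

### 3.1. Theoretical properties

**Theorem 3.1:** *Let AS1–AS3 hold and $x\ne x^*$. Let $x'$ be the output of Algorithm 3.1, and put*
$$r=\|x-x^*\|,\qquad r'=\|x'-x^*\|,\qquad R=\alpha S/\rho,\qquad\omega=\max\{R,8r\}.$$

*(a) We have $\frac\eta2S^2\,\mathbb P(\text{descent})\le\phi(x)-\mathbb E[\phi(x')]$.*

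*(b) Almost surely, $8r'\le18\omega$.*

*(c) With probability at least $0.998$, we have $8r'\le1.04\,\omega$ and, if the label is far, also $\omega\ge3R$.*

*(d) We have*
$$\mathbb P\Big(\text{quiet},\ r'>\frac R{16},\ \phi(x')>\frac{\phi(x)}2\Big)\le\frac{104\,S}{\rho K\sqrt{\nu\phi(x)}}.$$

The number $R$ acts as a guess for the distance to $x^*$. The label *far* indicates that the guess should grow. When $S$ is small enough, the label *quiet* indicates that it can shrink.

### 3.2. Accelerated linear convergence rate

The outer loop adjusts $\alpha$ and $S$ according to the label.

**Algorithm 3.2** Adaptive RM$(x^0,K,T)$

1. Draw an estimate $g$ at $x^0\in\mathcal X$. If $g=0$, return $x^0$. Otherwise set $S_0=\|g\|$ and $\alpha_0=2\eta$.
2. For $j=0,\dots,T-1$, compute $x^{j+1}=\mathrm{RM}(x^j,\alpha_j,S_j,K)$ and set
$$(\alpha_{j+1},S_{j+1})=\begin{cases}(\max\{\alpha_j/2,2\eta\},\ 2S_j)&\text{after descent},\\ (2\alpha_j,\ S_j)&\text{after far},\\ (\alpha_j,\ S_j/2)&\text{after quiet}.\end{cases}$$
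3. **Output** $\bar x=\Pi(x^T-\nabla F(x^T)/\lambda)$.

**Theorem 3.2:** *There is an absolute constant $C$ with the following property. Let AS1–AS3 hold, $0<\epsilon\le1/2$ and $1\le K\le2\sqrt\kappa$. If*
$$T\ge C\Big(\log\frac\kappa\epsilon+\frac\kappa{K^2}\log\frac1\epsilon\Big),\tag{8}$$
*then Algorithm 3.2 returns an $\epsilon$-solution with probability at least $4/5$.*

The two terms in (8) reflect two kinds of progress. Roughly, $K$ well-tuned steps either reduce the gap by a fraction of order $K^2/\kappa$ or halve the distance to $x^*$. The gap must cross about $\log(1/\epsilon)$ scales, while the distance can cross about $\log(\kappa/\epsilon)$.

## 4. A randomly truncated proximal method

Solving each subproblem to high accuracy would cost an extra logarithmic factor. We avoid this by random truncation of a telescoping series, in the manner of Rhee and Glynn [15]. Related estimators of Moreau envelope gradients appear in [1].

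**Algorithm 4.1** Randomly truncated proximal estimator at $z$

1. Draw $I\in\{2,3,\dots\}$ with $\mathbb P(I=i)=2^{1-i}$.
2. Set $y_0=z$ and $y_{i+1}=\Pi(z-\nabla F(y_i)/\lambda)$ for $i=0,\dots,I$.
3. Return $g=\lambda(z-y_2)+\lambda2^{I-1}(y_I-y_{I+1})$.

**Theorem 4.1:** *Under AS1, Algorithm 4.1 satisfies AS3. In expectation it uses four evaluations of $\nabla F$ and four of $\Pi$.*

**Corollary 4.1 (Complexity):** *Let AS1–AS2 hold and $0<\epsilon\le1/2$. Run Algorithm 3.2 with Algorithm 4.1 and*
$$K=\bigg\lceil\sqrt{\frac{\kappa\log(1/\epsilon)}{\log(\kappa/\epsilon)}}\bigg\rceil,\qquad T=\lceil C\log(\kappa/\epsilon)\rceil,$$
*where $C$ is a sufficiently large absolute constant. With probability at least $2/3$, it returns an $\epsilon$-solution within $O(\mathcal N(\kappa,\epsilon))$ evaluations of $\nabla F$ and $\Pi$.*

The method needs neither function values nor estimates of $P^*$ or $\|x^0-x^*\|$. The constant $\mu$ enters only through $K$ and $T$.

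## 5. Optimality and comparison with known rates

### 5.1. A matching lower bound

Take $h=0$, $\mathcal X=\mathbb R^d$ and $x^0=0$. A *linear-span method* chooses each query and its output in the span of the gradients received so far. It may use randomness and function values. The method of Corollary 4.1 is of this type.

**Theorem 5.1:** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$.*

*(a) There is a $C^\infty$ unconstrained problem satisfying AS1–AS2 with $L/\mu=\kappa$ on which no linear-span method finds an $\epsilon$-solution within $c\,\mathcal N(\kappa,\epsilon)$ queries.*

*(b) For every deterministic method that queries values and gradients at arbitrary points, there is such a problem on which it fails within the same number of queries.*

The dimension depends on $\kappa$ and $\epsilon$. The construction is a chain of the kind used in [3,9,13]. Its new feature is that the coupling weights and the non-convex weights decay at different geometric rates. As a method advances along the chain, the distance to the solution therefore shrinks faster than the gap would suggest.

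For large $\kappa$, we obtain the following comparison.

| Assumption | Complexity |
|---|---|
| Strong convexity [13] | $\Theta(\sqrt\kappa\log(1/\epsilon))$ |
| Stable CP-PL (this paper) | $\Theta\big(\sqrt{\kappa\log(1/\epsilon)\log(\kappa/\epsilon)}\big)$ |
| CP-PL, small $\epsilon$ [17,18] | $\Theta(\kappa\log(1/\epsilon))$ |

The first two rows agree when $\epsilon\le1/\kappa$. For fixed $\epsilon$ they differ by a factor of order $\sqrt{\log\kappa}$.

### 5.2. Quasar-convexity and the aiming condition

Let $h=0$. Suppose that $F$ is $(\gamma,\mu')$-strongly quasar-convex, that is,
$$\langle\nabla F(x),x-x^*\rangle\ge\gamma\Big(F(x)-P^*+\frac{\mu'}2\|x-x^*\|^2\Big).\tag{9}$$
The arithmetic–geometric mean inequality gives (4) with $\mu=\gamma^2\mu'$. Corollary 4.1 thus recovers the dependence $\gamma^{-1}\sqrt{L/\mu'}$ of [9,16].

Suppose instead, as in [8], that $F$ satisfies the PL inequality with constant $\mu'$ and that $\langle\nabla F(x),x-x^*\rangle\ge a\|\nabla F(x)\|\|x-x^*\|$. Then (4) holds with $\mu=a^2\mu'$. Our bound is at most
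$$O\Big(a^{-1}\sqrt{L/\mu'}\,\log\frac{L}{a^2\mu'\epsilon}\Big),$$
without the factor $(L_0/\mu_0)^{1/4}$ of [8, Theorem 5.3].

This gain cannot be obtained by choosing better parameters in (9). For $0<\theta\le1$, let
$$F(x)=\tfrac12s(x)^2,\qquad s(x)=\theta x+\int_0^x\max\{1-t^2,0\}^2\,dt,\qquad x\in\mathbb R.$$
Then $|F''|\le8$, and (4) holds with $\mu=\theta^2$ because $s'\ge\theta$. Taking $x=1$ in (9) gives $\gamma\le4\theta$, and letting $x\to\infty$ gives $\gamma\mu'\le2\theta^2$. With $L=8$, every admissible pair therefore has $\gamma^{-1}\sqrt{L/\mu'}\ge\theta^{-3/2}$, which is of order $\kappa^{3/4}$.

## 6. Conclusion

Requiring the CP-PL inequality to survive valid constraints amounts to a radial PL inequality. This requirement lowers the complexity of non-convex composite optimization from $\kappa\log(1/\epsilon)$ to $\sqrt{\kappa\log(1/\epsilon)\log(\kappa/\epsilon)}$, and the latter order is optimal for linear-span methods. We have counted full gradients and have not optimized the dependence on the number of components when $F$ is a finite sum. The lower bound does not cover randomized methods that leave the span of the gradients.

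## Appendices

### Appendix 1. Proofs of results in Section 2

Write $\mathcal E(x)=P(x)-P^*$.

**Proof of Theorem 2.1.** Statement (b) is a special case of (a).

Assume (b), and let $x\in\mathcal X\setminus\{x^*\}$ and $\zeta\in\partial h(x)$. Put
$$p=\nabla F(x)+\zeta,\qquad e=\frac{x-x^*}{\|x-x^*\|},\qquad s=\max\{\langle p,e\rangle,0\}.$$
The set $H=\{y:\langle p-se,y-x\rangle\ge0\}$ contains $x$ and $x^*$. If $p=se$, replace it by any half-space containing both points. For $y\in\mathcal X\cap H$, the expression minimized in (2) is at least
$$\langle p,y-x\rangle+\frac L2\|y-x\|^2\ge s\langle e,y-x\rangle+\frac L2\|y-x\|^2\ge-\frac{s^2}{2L}.$$
Hence $s^2\ge\mathcal D_h^{\mathcal X\cap H}(x)\ge2\mu\mathcal E(x)>0$, which gives (4).

Now assume (c). Let $\mathcal C$ be as in Definition 2.1, let $x\in\mathcal C$, and let $x^+$ attain the minimum in (2). Put $u=x^+-x$ and $\mathcal D=\mathcal D_h^{\mathcal C}(x)$. Strong convexity of the subproblem gives $\mathcal D\ge L^2\|u\|^2$. By optimality, some $\zeta\in\partial h(x^+)$ satisfies $\langle\nabla F(x)+Lu+\zeta,x^*-x^+\rangle\ge0$. Thus
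$$\langle\nabla F(x^+)+\zeta,x^+-x^*\rangle\le2L\|u\|\,\|x^+-x^*\|,$$
and (4) yields $\mathcal E(x^+)\le2\mathcal D/\mu$. Smoothness gives
$$P(x)-P(x^+)\le\frac{\mathcal D}{2L}+L\|u\|^2\le\frac{3\mathcal D}{2L}.$$
Adding these bounds and using $\mu\le L$, we get $\mathcal E(x)\le7\mathcal D/(2\mu)$. ■

**Proof of Lemma 2.1.** For $x\in\mathcal X\setminus\{x^*\}$, the function $q(t)=\mathcal E(x^*+t(x-x^*))$ is Lipschitz on $[0,1]$ and positive on $(0,1]$. By (4), $q'\ge\sqrt{2\mu q}\,\|x-x^*\|$ almost everywhere. Integration gives $2\mathcal E(x)\ge\mu\|x-x^*\|^2$.

Let $y=y(z)$ and $p=\nabla\phi(z)$. Using $y$ as a trial point for $\phi(z')$ proves (5). The two upper bounds in (6) follow from the trial point $x^*$ and from $\phi(z)\ge\frac\lambda2\|z-y\|^2$. Set
$$a=\sqrt{2\mathcal E(y)},\qquad s=\sqrt\mu\,\|y-x^*\|,\qquad t=\sqrt\lambda\,\|z-y\|,\qquad k=\sqrt{\mu/\lambda}\le\tfrac12.$$
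Then $2\phi(z)=a^2+t^2$, $s\le a$ and $\sqrt\mu\,\|z-x^*\|\le s+kt$. In particular, $\mu\|z-x^*\|^2\le(a+t)^2\le4\phi(z)$.

The vector $p$ is the sum of $\nabla F(y)$, a subgradient of $h$ at $y$, and a normal vector to $\mathcal X$ at $y$. So (4) gives $\langle p,y-x^*\rangle\ge as$. This implies $\|p\|\ge\sqrt\mu\,a$, that is, $ka\le t$. Using also $st\le(as+t^2)/2$, we find
$$\sqrt{2\mu\phi(z)}\,\|z-x^*\|\le(a+t)(s+kt)\le2(as+t^2)\le2\langle p,z-x^*\rangle.$$
This is (7), and it implies the remaining bound in (6).

Finally, smoothness and the optimality of $\bar x$ give
$$P(\bar x)\le F(z)+\langle\nabla F(z),y-z\rangle+h(y)+\frac\lambda2\|y-z\|^2\le P(y)+\frac{\lambda+L}2\|y-z\|^2\le P^*+\frac54\phi(z).\qquad■$$

### Appendix 2. Proofs of theorems in Section 3

**Proof of Theorem 3.1.** Couple the algorithm with a run that ignores $\tau$ and continues until a test fires or $K$ steps are complete. Let $\sigma$ be the last step of that run. The actual algorithm stops at $\min\{\sigma,\tau\}$, and $\tau$ is independent of the coupled run.

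*Pathwise estimates.* AS3 implies $\|\nabla\phi(z_k)\|\le\frac43\|g_k\|$ and $\|g_k-\nabla\phi(z_k)\|\le\frac13\|g_k\|$. By (6), it also implies $\|g_k\|\le\frac54\lambda\|z_k-x^*\|$. Since $\lambda\eta=1/125$, these bounds and (5) give
$$\phi(x_k)\le\phi(z_k)-\frac\eta2\|g_k\|^2,\qquad\|x_k-x^*\|\le1.01\,\|z_k-x^*\|.\tag{A1}$$
Put $\Gamma_k=\sum_{i\le k}\|g_i\|^2$. Expanding $\|\bar m_i-g_i\|^2$, using $\|\bar m_i\|\le\|m_{i-1}\|$ and summing, we obtain
$$\|m_k\|^2+\Gamma_k\le2A_k.\tag{A2}$$

Let $v_k=x_k+\beta m_k$. Then $v_{k-1}=z_k+\beta\bar m_k$ and $v_k=v_{k-1}-\alpha g_k$. The second stopping test is therefore $\|v_k-x\|>R$. For $k\le\sigma$, neither test has fired before step $k$, so
$$\|z_k-v_{k-1}\|\le\sqrt2\,\alpha S=\sqrt2\,\rho R,\qquad\|z_k-x\|\le2R.\tag{A3}$$
Together with (A1), this gives $r'\le1.01(r+2R)$ and proves (b).

Expanding $\|v_i-x^*\|^2$ and summing yields
$$\|v_k-x^*\|^2+2\alpha\sum_{i\le k}\langle g_i,z_i-x^*\rangle=r^2+2\alpha\beta(A_k-\Gamma_k)+\alpha^2\Gamma_k\le r^2+2\alpha^2A_k.\tag{A4}$$
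The last step uses $0<\beta\le\alpha$ and $0\le\Gamma_k\le2A_k$.

*Proof of (a).* If $\xi$ is exponential with mean 1 and $q$ has a bounded continuous derivative on $[0,\infty)$, then $\mathbb E[q(\xi)]-q(0)=\mathbb E[q'(\xi)]$. Apply this to $\phi(z_k)$ as a function of $\xi_k$, noting that $dz_k/d\xi_k=\frac\eta2\bar m_k$. Conditionally on the first $k-1$ steps,
$$\mathbb E[\phi(z_k)]-\phi(x_{k-1})=\frac\eta2\mathbb E\langle\nabla\phi(z_k),\bar m_k\rangle=\frac\eta2\mathbb E\langle g_k,\bar m_k\rangle.$$
By (A1), $\phi(x_k)+\frac\eta2A_k$ is a supermartingale. Stopping it at the bounded time $\min\{\sigma,\tau\}$ proves (a), because $A_k\ge0$ always and $A_k>S^2$ at a descent exit.

*The estimation error.* Define the martingale
$$\Xi_k=\sum_{i\le\min\{k,\sigma\}}\mathbf 1\{\|\nabla\phi(z_i)\|\le2S\}\,\langle g_i-\nabla\phi(z_i),z_i-x^*\rangle.$$
By (A2), the squared errors $\|g_i-\nabla\phi(z_i)\|^2$ with $i<\sigma$ sum to at most $2S^2/9$. If the indicator at $i=\sigma$ is non-zero, the last squared error is at most $S^2/4$. Hence (A3) gives $\mathbb E[\Xi_K^2]\le\frac12S^2(r+2R)^2$. Put
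$$Z=2\rho^2R^2+2\alpha\max_k|\Xi_k|.$$
Doob's $L^2$ inequality and $\alpha S=\rho R$ give
$$\mathbb E[Z]\le4\rho R(r+2R).\tag{A5}$$
If $k\le\sigma$ and $A_k\le S^2$, then $\|\nabla\phi(z_i)\|\le\frac43\sqrt2\,S<2S$ for all $i\le k$, so all indicators up to $k$ equal 1. For such $k$, (A4) implies
$$\|v_k-x^*\|^2+2\alpha\sum_{i\le k}\langle\nabla\phi(z_i),z_i-x^*\rangle\le r^2+Z.\tag{A6}$$
Every term in this sum is non-negative by (7).

*Proof of (c).* By (A5), $\mathbb E[Z]\le8.5\rho\omega^2$. Markov's inequality shows that $Z\le\omega^2/1600$ with probability at least $0.998$. On this event, (A6) gives $8\|v_k-x^*\|\le1.02\,\omega$ whenever $k\le\sigma$ and $A_k\le S^2$.

Let $k$ be the exit step. The bound applies to $v_{k-1}$, so (A1) and (A3) give
$$8r'\le1.01(1.02+12\rho)\,\omega\le1.04\,\omega.$$
At a far exit it also applies to $v_k$, and then $R<\|v_k-x\|\le2.02\,\omega/8\le\omega/3$.

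*Proof of (d).* Let $k^*\ge0$ be the number of steps of the coupled run at which neither test fires. The label is quiet exactly when $\tau\le k^*$. Since $\|v_{k^*}-x\|\le R$, we have $r^2-\|v_{k^*}-x^*\|^2\le2rR$. Thus (A5) and (A6) give
$$\mathbb E\sum_{i\le k^*}\langle\nabla\phi(z_i),z_i-x^*\rangle\le\frac{3S}{2\rho}(r+2R).\tag{A7}$$
Call an index $i\le k^*$ *bad* if $\|x_i-x^*\|>R/16$ and $\phi(x_i)>\phi(x)/2$. For a bad index, (A1) gives $\|z_i-x^*\|>R/17$ and $\phi(z_i)>\phi(x)/2$. By (A3),
$$r+2R\le\|z_i-x^*\|+4R\le69\,\|z_i-x^*\|.$$
By (7), each bad index contributes at least $\sqrt{\nu\phi(x)}\,(r+2R)/69$ to the sum in (A7). The expected number of bad indices is therefore at most $104S/(\rho\sqrt{\nu\phi(x)})$. The event in (d) is that $\tau$ is bad. Since $\tau$ is uniform and independent of the coupled run, (d) follows. ■

**Proof of Theorem 3.2.** We may assume $x^0\ne x^*$. Write $\phi_j=\phi(x^j)$ and $r_j=\|x^j-x^*\|$, and let $\mathbb E_j$ denote expectation conditional on the history before call $j$. By Theorem 3.1(a), $\phi_j$ is a non-negative supermartingale. Define
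$$\epsilon_0=\frac{\epsilon\phi_0}{13},\qquad J=\inf\{j:\phi_j\le\epsilon_0\},\qquad\psi_j=\phi_j+\epsilon_0,\qquad t_j=\frac{\psi_{j+1}}{\psi_j},\qquad\delta_j=-\mathbb E_j[\log t_j].$$
Since $\mathbb E_j[t_j]\le1$ and $\log t\le t-1$,
$$0\le\mathbb E_j[1-t_j]\le\delta_j,\qquad\mathbb E_j[t_j-1-\log t_j]\le\delta_j.\tag{A8}$$
Telescoping gives
$$\mathbb E\sum_{j<T}\delta_j\le\log\frac{\psi_0}{\epsilon_0}\le C\log\frac1\epsilon.\tag{A9}$$

*A potential.* Put $R_j=\alpha_jS_j/\rho$ and
$$\Psi_j=\max\Big\{R_j,\frac{64r_j^2}{R_j}\Big\},\qquad\Lambda_j=\log_2\frac{S_j}{\rho^2K\sqrt{\nu\psi_j}},\qquad Y_j=\log_2\Psi_j+V(\Lambda_j),$$
where $V(\Lambda)=\max\{-\Lambda/2,\,2\Lambda\}$. Note that $\Psi_j\ge8r_j$, and that $\Psi_j=\omega^2/R$ in the notation of Theorem 3.1.

Fix $j<J$, so that $\psi_j\le2\phi_j$. We say that call $j$ is *exceptional* if any of the following occurs:

- the event of Theorem 3.1(c) fails;
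- the label is quiet, $\Lambda_j\le1$ and $r_{j+1}>R_j/16$;
- the label is descent and $\Lambda_j>-1$.

In a non-exceptional call we have $64r_{j+1}^2\le1.1\,\Psi_jR_j$. The possible cases are listed below. The last column bounds the change in $V$ caused by the update of $S$ alone.

| Case | $R_{j+1}$ | Bound on $\Psi_{j+1}/\Psi_j$ | Bound on change in $V$ |
|---|---|---|---|
| far | $2R_j$ | $0.55$ | $0$ |
| quiet, $\Lambda_j\le1$ | $R_j/2$ | $1/2$ | $1/2$ |
| quiet, $\Lambda_j>1$ | $R_j/2$ | $2.2$ | $-2$ |
| descent, $\Lambda_j\le-1$ | $R_j$ or $2R_j$ | $1.1$ | $-1/2$ |

The first row uses $\Psi_j\ge9R_j$, from Theorem 3.1(c). The second uses $r_{j+1}\le R_j/16$. In the fourth row, $R_{j+1}=2R_j$ only if $\alpha_j=2\eta$. In that case $\psi_j\le\lambda r_j^2$ and $K\sqrt{\nu\lambda}\le2L$ give
$$R_{j+1}\le2\eta\rho K\sqrt{\nu\psi_j}\le r_j\le\Psi_j,$$
so the stated bound still holds. In every row, the base-2 logarithm of the third entry plus the fourth entry is at most $-1/3$.

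In any call, Theorem 3.1(b) gives $\Psi_{j+1}\le648\Psi_j$, and the update of $S$ changes $V$ by at most 2. Since $V$ is 2-Lipschitz, the update of $\psi$ changes $V$ by at most $|\log_2t_j|$. Consequently
$$Y_{j+1}-Y_j\le-\tfrac13+W_j,\qquad W_j=13\cdot\mathbf 1\{\text{call }j\text{ is exceptional}\}+|\log_2t_j|.\tag{A10}$$

*Exceptional calls.* The first kind of exception has conditional probability at most $0.002$.

For the second kind, $\Lambda_j\le1$ implies $S_j\le2\sqrt2\,\rho^2K\sqrt{\nu\phi_j}$. By Theorem 3.1(d), its conditional probability is at most $300\rho$ plus that of the event $\phi_{j+1}\le\phi_j/2$. The latter event implies $t_j\le3/4$.

For the third kind, $\Lambda_j>-1$ implies $S_j^2\ge\rho^4K^2\nu\psi_j/4$. By Theorem 3.1(a) and (A8), its conditional probability is at most
$$\frac{2\psi_j\delta_j}{\eta S_j^2}\le\frac{C\kappa}{K^2}\delta_j.$$

For all $t>0$, we have
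$$13\cdot\mathbf 1\{t\le3/4\}+|\log_2t|\le\tfrac1{20}+C(t-1-\log t).$$
Indeed, the left side is at most $1/20$ near $t=1$, and outside that neighbourhood $t-1-\log t\ge c(1+|\log t|)$. Combining these estimates with (A8) and $\kappa/K^2\ge1/4$, we obtain
$$\mathbb E_j[W_j]\le\frac16+\frac{C\kappa}{K^2}\delta_j\qquad\text{on }\{j<J\}.\tag{A11}$$

*Summation.* By AS3 and (6), $\frac34\sqrt{2\nu\phi_0}\le S_0\le\frac54\sqrt{2\lambda\phi_0}$ and $r_0^2\le\phi_0/\nu$. Hence
$$\Psi_0\le C\kappa^{3/2}\sqrt{\phi_0/\lambda},\qquad|\Lambda_0|\le C\log(2\kappa).$$
For $j<J$, we have $\Psi_j\ge8r_j\ge\sqrt{\epsilon_0/\lambda}$. Since $V\ge0$, it follows that $Y_0-Y_j\le C\log(\kappa/\epsilon)$.

Let $J'=\min\{J,T\}\ge1$. Summing (A10) over $j<J'-1$ and using $W_j\ge0$ gives
$$\frac{J'-1}3\le C\log\frac\kappa\epsilon+\sum_{j<J'}W_j.$$
Taking expectations and applying (A9) and (A11), we get
$$\mathbb E[J']\le C\Big(\log\frac\kappa\epsilon+\frac\kappa{K^2}\log\frac1\epsilon\Big).$$
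With a large enough constant in (8), Markov's inequality gives $\mathbb P(J>T)\le1/10$.

The supermartingale property gives $\mathbb E[\phi_T\mathbf 1\{J\le T\}]\le\epsilon_0$. Thus $\phi_T\le10\epsilon_0$ with probability at least $4/5$. On this event, Lemma 2.1 yields
$$P(\bar x)-P^*\le12.5\,\epsilon_0\le\epsilon\phi_0\le\epsilon\,(P(x^0)-P^*).\qquad■$$

### Appendix 3. Proofs of results in Section 4

**Proof of Theorem 4.1.** Since $\Pi$ is non-expansive, the map $y\mapsto\Pi(z-\nabla F(y)/\lambda)$ is a contraction with factor $1/4$. The optimality conditions show that $y(z)$ is its fixed point. Hence
$$\lambda\|y_i-y(z)\|\le4^{-i}\|\nabla\phi(z)\|.$$
It follows that
$$\mathbb E[g]=\lambda(z-y_2)+\lambda\sum_{i\ge2}(y_i-y_{i+1})=\nabla\phi(z),$$
and
$$\|g-\nabla\phi(z)\|\le\Big(\frac1{16}+2^{I-1}\cdot\frac54\cdot4^{-I}\Big)\|\nabla\phi(z)\|\le\frac7{32}\|\nabla\phi(z)\|.$$
The expected number of evaluations of each kind is $\mathbb E[I+1]=4$. ■

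**Proof of Corollary 4.1.** The quantity under the square root in $K$ lies between $\kappa/(1+\log_2\kappa)\ge1/2$ and $\kappa$. Therefore $K\le2\sqrt\kappa$, condition (8) holds, and $KT=O(\mathcal N(\kappa,\epsilon))$. The expected number of evaluations of each kind is at most $4KT+5$. It exceeds ten times this bound with probability at most $1/10$. Theorem 3.2 now gives the result, since $4/5-1/10>2/3$. ■

### Appendix 4. Proof of the theorem in Section 5

**Proof of Theorem 5.1.** Put
$$\ell=\log\frac1\epsilon,\qquad\bar\kappa=\frac\kappa{735^2},\qquad t=1+\frac{\log\bar\kappa}{40\ell},\qquad M=\sqrt{\bar\kappa t},\qquad N=\sqrt{\bar\kappa/t},\qquad d=\lceil4M\ell\rceil.$$
Choose $\kappa_0$ so that $\bar\kappa\ge72^8$. Since $1\le t\le\sqrt{\bar\kappa}$, we have $M\ge N\ge\bar\kappa^{1/4}\ge72^2$. Define
$$a_i=\sqrt N\,e^{-i/N},\qquad b_i=e^{-i/M},\qquad1\le i\le d.$$
Because $d(1/N-1/M)\le5\ell(t-1)=\frac18\log\bar\kappa\le\frac12\log N$, these weights satisfy
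$$1\le a_i/b_i\le\sqrt N.\tag{A12}$$

Let
$$\chi(s)=\frac{(s-1)^2}{1+(s-1)^2},\qquad U(w)=\int_0^ws\chi(s)\,ds.$$
Then $0\le U(w)\le w^2/2$, $|U''|\le3$, $U'(1)=0$ and $U(1)\ge1/24$. With $w_0=0$ and $w_i=1-x_i/\sqrt{a_i}$, set
$$F(x)=\sum_{i=1}^d\Big[\frac{a_i}2(w_i-w_{i-1})^2+b_iU(w_i)\Big].$$
The unique minimizer is $x^*=(\sqrt{a_i})_{i\le d}$, and $F(x^*)=0$. Since $a_i$ is decreasing, the Hessian of the quadratic part has norm at most 4. By (A12), the Hessian of the other part has norm at most 3. So we may take $L=7$.

*The radial inequality.* Put $r^2=\|x-x^*\|^2=\sum_ia_iw_i^2$ and
$$Q=\langle\nabla F(x),x-x^*\rangle=\sum_ia_i(w_i-w_{i-1})^2+\sum_ib_iw_i^2\chi(w_i).$$
For every real $w$,
$$w^2\le5w^2\chi(w)+\tfrac94\mathbf 1\{|w-1|<\tfrac12\}.$$
Let $k$ be the first index with $w_k>1/2$. We have $\sum_{i\ge k}b_i\le2Mb_k$ and $\sum_{i\ge k}a_i\le2Na_k$. Together with (A12), this gives
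$$2F(x)\le5(Q+Mb_k),\qquad r^2\le5N(Q+a_k).\tag{A13}$$
If there is no such index, (A13) holds with $a_k=b_k=0$, and (A14) below is immediate.

Otherwise put $s=\sqrt{a_k/b_k}\ge1$. Then
$$\frac14\le w_k^2=\sum_{i\le k}(w_i^2-w_{i-1}^2)\le\sum_{i\le k}\Big[(1+s)(w_i-w_{i-1})^2+\frac{w_{i-1}^2}s\Big].$$
Multiply by $\sqrt{a_kb_k}$. The weights are decreasing and $\chi(w_i)\ge1/5$ for $i<k$, so
$$\frac{\sqrt{a_kb_k}}4\le2\sum_{i\le k}a_i(w_i-w_{i-1})^2+\sum_{i<k}b_iw_i^2\le5Q.$$
Hence $a_kb_k\le400Q^2$, and (A12) gives $b_k\le20Q$ and $a_k\le20MQ$. Substituting into (A13) and into the product of its two inequalities, we obtain
$$2F(x)\le105MQ,\qquad r^2\le105MNQ,\qquad2F(x)\,r^2\le105^2MNQ^2.\tag{A14}$$
Thus (4) holds with constant $1/(105^2MN)$. By Theorem 2.1, AS2 holds with $L/\mu=735^2MN=\kappa$.

*Linear-span methods.* Suppose $x_i=0$ for all $i>q$. Then $w_i=1$ for these indices, and $U'(1)=0$ implies $\partial_iF(x)=0$ for $i>q+1$. By induction, the output of a linear-span method after $q$ queries is supported on the first $q$ coordinates.

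Put $B=\sum_{i\le d}b_i$. Then $B\ge\lfloor M\rfloor/e\ge M/3$, and $a_1\le\sqrt N\le M/72\le U(1)B$. Therefore
$$F(0)=\frac{a_1}2+U(1)B\le\frac32U(1)B.$$
If $x$ is supported on the first $q\le M\ell/4$ coordinates, then
$$\frac{F(x)}{F(0)}\ge\frac2{3B}\sum_{i>q}b_i\ge\frac23\big(e^{-q/M}-e^{-d/M}\big)\ge\frac23\big(\epsilon^{1/4}-\epsilon^4\big)>\epsilon,\tag{A15}$$
where the last step uses $\epsilon\le1/2$. Finally,
$$\frac{M\ell}4=\frac14\sqrt{\bar\kappa\,\ell\Big(\ell+\frac{\log\bar\kappa}{40}\Big)}\ge c\,\mathcal N(\kappa,\epsilon).$$
This proves (a).

*Deterministic methods.* We use the resisting rotation of [12]. For a matrix $O\in\mathbb R^{(2d+1)\times d}$ with orthonormal columns $o_1,\dots,o_d$, define
$$F_O(x)=F(O^\top x)+\tfrac12\|x-OO^\top x\|^2.$$
Its gradient is 7-Lipschitz, and its unique minimizer is $Ox^*$. Let $u=\|x-OO^\top x\|^2$, and evaluate $F$, $r$ and $Q$ at $O^\top x$. By (A14),
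$$(2F+u)(r^2+u)\le105^2MN\,(Q+u)^2.$$
So $F_O$ satisfies (4), and hence AS2, with the same constants.

Consider a method that makes $q\le M\ell/4$ queries. At its $i$th query, choose $o_i$ orthogonal to the earlier columns and to the first $i$ queries. After the output is announced, choose the remaining columns orthogonal to all earlier columns, all queries and the output. The dimension $2d+1$ leaves room for these choices.

The value and gradient at query $i$ depend only on $o_1,\dots,o_i$, so all answers are consistent with the final $F_O$. If $\bar x$ is the output, then $O^\top\bar x$ is supported on the first $q$ coordinates. By (A15), $F_O(\bar x)>\epsilon F_O(0)$, which proves (b). ■
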